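# Orthogonal Instruments with Nonnegative Weights: The Exact Cost of a LATE Interpretation with Several Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Compliance Machine Learning (CML) estimator instruments a treatment with its recentered propensity score. With one binary instrument, this choice is both maximally relevant and free of negative weights. With several instruments, each monotone given the others, the weights can be negative. We determine how much relevance must be given up to keep them nonnegative. The best instrument is again a CML instrument, with one extra control obtained from an isotonic regression. With $k$ independent instruments it retains at least a share $4k/(k+1)^2$ of the relevance of CML. This constant is sharp, and an explicit instrument with a debiased estimator also guarantees it. If monotonicity holds for joint changes in up to $m$ instruments, the worst-case share is asymptotic to $4m^2/k$ when $m=o(\sqrt k)$, and it tends to one exactly when $m/\sqrt k\to\infty$. Instruments that are linear in the propensity score can guarantee only a share of order $m/k$. The loss is not specific to IV estimators: it also gives the power envelope for testing that nobody benefits from treatment.

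**Keywords:** Local Average Treatment Effects; Partial Monotonicity; Orthogonal Instruments.

**JEL classification:** C14; C26; C36.

## 1. Introduction

Applied researchers often have several instruments $Z$ for one treatment $D$, and they usually combine them through the propensity score. Argañaraz and Escanciano (2024) (AE) study this practice from the viewpoint of debiased machine learning. In the partially linear model, their orthogonal instruments (OR-IVs) are the functions of $Z$ and covariates $X$ that have mean zero given $X$. Their CML estimator uses
$$\xi^*=\mathbb E[D\mid Z,X]-\mathbb E[D\mid X],$$
which is the OR-IV most correlated with treatment. When $Z$ is a single binary variable, its estimand is a convex combination of conditional local average treatment effects (LATEs), even if the direction of compliance varies with $X$. In that case a causal interpretation costs no relevance.

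AE define CML for a vector $Z$, but their interpretation does not cover that case. For a vector, the monotonicity condition of Imbens and Angrist (1994) leaves little room for heterogeneous choices. Mogstad, Torgovitsky and Walters (2021) (MTW) therefore propose *partial monotonicity*, which concerns one instrument at a time. They show that it allows two-stage least squares to have negative weights, and CML inherits this problem.

This paper asks how relevant an OR-IV can be if its weights must be nonnegative. We give four answers.

First, the most relevant such instrument is $\mathbb E[D\mid Z,X]-\mathbb E[D\mid B,X]$, where the scalar control $B$ solves an isotonic regression problem.

Second, with $k$ independent instruments, the worst-case share of relevance that can be kept is exactly $4k/(k+1)^2$. This equals $1$ in AE's case, $8/9$ for two instruments and $3/4$ for three.

Third, we interpolate between MTW and Imbens and Angrist by assuming monotonicity for joint changes in up to $m$ instruments. The cost vanishes once $m$ is large relative to $\sqrt k$. Rules that are linear in the propensity score need $m$ of order $k$ to keep even a fixed share.

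Fourth, no other use of the data avoids the cost. In a Gaussian benchmark, every valid test of the sign of the effect loses at least the same share of its effective sample size.

Our results build on MTW, who give necessary and sufficient conditions for two-stage least squares to have nonnegative weights. They also complement recent work on *vector monotonicity*, under which each instrument has a fixed direction. Goff (2024) characterizes the complier averages identified under that assumption. Yu (2026, Proposition 1) shows that it makes the CML estimand convex when the instruments are positively associated. Chow and Kasahara (2026) combine it with positive regression dependence, and efficiently estimate a chosen average of Wald estimands. These papers fix a target or give conditions under which an estimand is convex. We optimize over all instruments with nonnegative weights, and to our knowledge the resulting loss has not been bounded before. It is well known that varying one instrument while fixing the others gives a causal contrast (MTW, 2021, 2024; Goff, 2024). Our contribution on that point is to show that a particular sum of such contrasts is worst-case optimal.

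Several tools are borrowed. We use standard facts on isotonic regression (Robertson, Wright and Dykstra, 1988) and the inequality of Efron and Stein (1981). We also use the Kantorovich inequality, familiar from the efficiency of least squares (Bloomfield and Watson, 1975). The proof of the $\sqrt k$ threshold uses a pointwise gradient in the sense of Hajłasz (1996). It is related to vertex isoperimetry in product spaces (Harper, 1966; Bobkov, Houdré and Tetali, 2000).

Section 2 describes the model, and Section 3 constructs the optimal instrument. Section 4 computes its cost. Section 5 treats estimation, and Section 6 concludes. Proofs are in the Appendix.

**Notation:** $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the $L^2$ inner product and norm. $Z_{-J}$ omits the coordinates in $J$, and $d(z,z')$ counts the coordinates in which $z$ and $z'$ differ. $\mathsf U_k$ is the uniform law on $\{0,1\}^k$, and $\Phi$ is the standard normal distribution function. We write
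$$K(s)=\frac{4s}{(1+s)^2},$$
which increases from $0$ to $1$ on $[0,1]$.

## 2. General Setting

We observe i.i.d. copies of $(Y,D,Z,X)$. The treatment $D$ is binary, $Z=(Z_1,\dots,Z_k)$ takes finitely many values, and $X$ is unrestricted. The *design* $\mu_x$ is the law of $Z$ given $X=x$. The *first stage* is $p(z,x)=\mathbb E[D\mid Z=z,X=x]$. We maintain AE's relevance condition $\xi^*\neq0$.

Fix $m\in\{1,\dots,k\}$. Two points in the support of $\mu_x$ are *neighbors* if $1\le d(z,z')\le m$.

**Assumption 1.** $D=D(Z)$ and $Y=Y(D)$, the potential outcomes are square integrable, and $(Y(0),Y(1),D(\cdot))\perp Z\mid X$.

**Assumption 2.** For almost every $x$ and all neighbors $z,z'$, either $\mathbb P(D(z)\ge D(z')\mid X=x)=1$ or $\mathbb P(D(z)\le D(z')\mid X=x)=1$.

For one binary instrument, Assumption 2 is the weak monotonicity used by Słoczyński (2020) and AE. Conditional on $X$, the case $m=1$ is partial monotonicity and the case $m=k$ is Imbens–Angrist monotonicity.

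Define the closed convex cone
$$\mathcal M_x=\{h:\ h(z)\ge h(z')\text{ whenever } z,z'\text{ are neighbors and }p(z,x)\ge p(z',x)\}.$$
Its $\{0,1\}$-valued elements form the set $\mathcal T_x$ of *admissible types*. The two assumptions imply $D(\cdot)\in\mathcal T_X$ almost surely.

For an OR-IV $\kappa$, Assumption 1 gives
$$\mathbb E[\kappa Y]=\mathbb E[\omega\,(Y(1)-Y(0))],\qquad \mathbb E[\kappa D]=\mathbb E[\omega],\qquad \omega=\sum_z\mu_X(z)\kappa(z,X)D(z).\tag{2.1}$$
We call an OR-IV *causal* if it gives every admissible type a weight $\omega\ge0$, for almost every $x$. If also $\mathbb E[\kappa D]>0$, its estimand is a convex combination of individual effects, and hence weakly causal in the sense of Blandhol et al. (2022). When $0<p<1$, no admissible type can be ruled out from the law of $(D,Z,X)$; see Step 1 in the proof of Theorem 7.

Each $h\in\mathcal M_x$ is a constant plus a nonnegative combination of the admissible types $\mathbf 1\{h\ge c\}$. Therefore $\kappa$ is a causal OR-IV if and only if, for almost every $x$,
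$$\mathbb E[\kappa h\mid X=x]\ge0\quad\text{for all }h\in\mathcal M_x.\tag{2.2}$$
The choices $h=\pm1$ give orthogonality.

We measure relevance relative to CML by
$$R(\kappa)=\frac{(\mathbb E[\kappa D])^2}{\|\kappa\|^2\|\xi^*\|^2}=\frac{\langle\kappa,\xi^*\rangle^2}{\|\kappa\|^2\|\xi^*\|^2},\qquad R^*=\sup_{\kappa\text{ causal}}R(\kappa),$$
with $R(0)=0$. To interpret this, consider the partially linear model
$$Y=\theta_0D+\phi(X)+\varepsilon,\qquad\mathbb E[\varepsilon\mid Z,X]=0.\tag{2.3}$$
With homoskedastic errors, using $\kappa$ multiplies the asymptotic variance of CML by $1/R(\kappa)$.

## 3. Existence and Construction of Causal OR-IVs

Let $B(\cdot,x)$ be the projection of $p(\cdot,x)$ onto $-\mathcal M_x$ in $L^2(\mu_x)$. It is the best predictor of treatment among functions that move weakly *against* the first stage between every two neighbors.

**Theorem 1.** *Let $\kappa^*=p-B$.*

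*(i) $B=\mathbb E[D\mid B,X]$. Hence $\kappa^*=\mathbb E[D\mid Z,X]-\mathbb E[D\mid B,X]$ is the CML instrument for the controls $(B,X)$.*

*(ii) $\kappa^*$ is causal, and $R^*=R(\kappa^*)=\|\kappa^*\|^2/\|\xi^*\|^2$. If $\kappa^*\ne0$, it is the only maximizer up to scale.*

*(iii) A relevant causal OR-IV exists if and only if, with positive probability, $p(\cdot,X)$ differs between some two neighbors.*

If chains of neighbors connect each support, part (iii) reduces to AE's condition $\xi^*\neq0$. Requiring nonnegative weights then lowers relevance but never destroys it.

For an example, take $m=1$, the design $\mathsf U_2$, and $p=(0.3,0.2,0.2,0.9)$ on the cells $(00,01,10,11)$. A person treated only in cell $00$ is admissible. CML gives that person a negative weight, because $\xi^*(00)=-0.1$. Here $B=(9,13,13,13)/30$, so the extra control is a dummy for cell $00$. We obtain $\kappa^*=(0,-7,-7,14)/30$ and $R^*=49/51$.

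## 4. The Cost of a Causal Interpretation

For a nondegenerate design $\mu$ and no covariates, let $\mathcal R_m(\mu)$ be the infimum of $R^*$ over all nonconstant first stages with values in $(0,1)$. With covariates, Theorem 1(ii) makes $R^*$ a weighted average of its conditional versions. Any lower bound on $\mathcal R_m(\mu_x)$ that holds for almost every $x$ is therefore a lower bound on $R^*$.

The worst case has a description that involves no types or cones.

**Proposition 2.** *$\mathcal R_m(\mu)=K(s_m(\mu))$, where*
$$s_m(\mu)=\inf\left\{\frac{\operatorname{Var}g}{\operatorname{Var}f}:\ \operatorname{Var}f>0,\ \ |g(z)-g(z')|\ge|f(z)-f(z')|\text{ for all neighbors}\right\}\le1 .$$

Dependence among the instruments enters our bounds through $\lambda(\mu)$, the largest $\lambda\le k$ such that
$$\lambda\operatorname{Var}f\le\sum_{j=1}^k\mathbb E[\operatorname{Var}(f\mid Z_{-j})]\quad\text{for all }f.\tag{4.1}$$
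This constant is positive whenever single-coordinate moves connect the support. For independent instruments, the Efron–Stein inequality gives $\lambda(\mu)\ge1$.

### 4.1. Partial Monotonicity

Apply CML to each instrument with the others as controls, and add the resulting instruments:
$$\kappa^\Sigma=\sum_{j=1}^k\big(\mathbb E[D\mid Z,X]-\mathbb E[D\mid Z_{-j},X]\big).$$

**Theorem 3.** *Let $m=1$.*

*(i) $\kappa^\Sigma$ is causal for every design. If $\lambda(\mu_X)\ge\lambda>0$ almost surely, then $R(\kappa^\Sigma)\ge4k\lambda/(k+\lambda)^2$.*

*(ii) If the instruments are independent given $X$, then $R(\kappa^\Sigma)\ge 4k/(k+1)^2$. No choice of causal instrument has a better guarantee, since*
$$\mathcal R_1(\mathsf U_k)=\frac{4k}{(k+1)^2}.$$

*(iii) For two binary instruments with means $1/2$ and correlation $r\in(-1,1)$, part (i) is again sharp, and $\mathcal R_1=8(1-|r|)/(3-|r|)^2$.*

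*(iv) For any nondegenerate design of binary instruments, $\mathcal R_1(\mu)\le8\lambda(\mu)$.*

The least favorable first stages in (ii) are small perturbations of a rescaled staircase $\lfloor(Z_1+\dots+Z_k)/2\rfloor$. Part (iv) shows that some dependence on $\lambda$ is unavoidable.

**Remark 1.** Suppose the instruments are independent given $X$, and $p$ has no interactions among more than $k'$ of them. Then $k'$ replaces $k$ in the lower bound of (ii). With pairwise interactions, $\kappa^\Sigma$ keeps $8/9$ of the relevance for any number of instruments. With an additive first stage it coincides with CML.

The decay in $k$ comes from instruments whose direction depends on the other instruments. If directions are fixed, it disappears in well-conditioned probit designs, even when the instruments are negatively correlated.

**Proposition 4.** *Given $X$, let each $Z_j$ be a monotone step function of $G_j$, where $G$ is Gaussian and its covariance matrix has condition number at most $c<\infty$. Let $p$ be monotone in each $z_j$, in a direction that depends only on $j$ and $X$. Then $R^*\ge4c/(c+1)^2$.*

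### 4.2. Monotonicity in Groups of Instruments

Larger $m$ requires more agreement among individuals. In a random-coefficient index model with binary instruments, $m=1$ holds if people agree on the sign of each coefficient. The case $m=2$ holds if they also agree on how the coefficients rank in absolute size. The next theorem shows how much agreement makes the cost negligible.

**Theorem 5.** *If $\lambda=\lambda(\mu)>0$, then $s_m(\mu)^{-1/2}\le1+\sqrt{k/\lambda}\,/m$. For the uniform design,*
$$\left|s_m(\mathsf U_k)^{-1/2}-\frac{\sqrt k}{m}\right|\le1 .$$
*Moreover, as $k\to\infty$ with $m=m_k$:*

*(i) if $m/\sqrt k\to0$, then $\mathcal R_m(\mathsf U_k)\sim4m^2/k$;*

*(ii) $\mathcal R_m(\mathsf U_k)\to1$ if and only if $m/\sqrt k\to\infty$.*

The first inequality applies with $\lambda=1$ to every independent design. Hence (i) and (ii) also hold for the worst case over all independent designs.

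### 4.3. Must the extra control be learned?

A *linear rule* is a linear map $A$ on functions of $z$ such that $Ap$ is causal for every first stage $p$. The map may depend on the design. An example is $p\mapsto\kappa^\Sigma$, and Theorem 3 shows that this rule is worst-case optimal for $m=1$ under $\mathsf U_k$. For large $m$, no linear rule comes close. Let $\mathcal R^{\rm lin}_m(\mu)=\sup_A\inf_pR(Ap)$.

**Theorem 6.** *For all $1\le m\le k$,*
$$\frac{4mk}{(m+k)^2}\le\mathcal R_m^{\rm lin}(\mathsf U_k)\le\frac{8m}{k}.$$

When $\sqrt k\ll m\ll k$, the instrument $\kappa^*$ thus keeps a share of relevance tending to one, uniformly over first stages. The guarantee of every linear rule tends to zero. This includes all sums of CML instruments whose controls and coefficients are fixed in advance and that are causal for every first stage.

### 4.4. Can a different procedure avoid the cost?

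An IV estimand uses only conditional means. One might hope to do better with the full distribution of $(Y,D)$. We examine this in a favorable setting, where the first stage is known and the true effect is constant.

Fix the law of $(D,Z,X)$, with $0<p<1$. Let $\mathcal H_0$ consist of the populations with this law that satisfy Assumptions 1 and 2 and have $Y(1)\le Y(0)$ almost surely. To exclude irregular outcome distributions, we also require $\mathbb E[Y^4]\le4$ and $\operatorname{Var}(Y\mid Z,X)\ge1/2$. Let $Q_\theta$ be the law under which $Y=\theta D+\varepsilon$, with $\varepsilon\sim N(0,1)$ independent of $(D,Z,X)$.

**Theorem 7.** *Suppose $R^*>0$. Let $\alpha\in(0,1)$, and let tests $\varphi_n$ satisfy $\limsup_n\sup_{P\in\mathcal H_0}\mathbb E_P[\varphi_n]\le\alpha$. Then, for every $\gamma>0$,*
$$\limsup_{n}\ \mathbb E_{Q_{\gamma/\sqrt n}}[\varphi_n]\le\Phi\big(\gamma\sqrt{R^*}\,\|\xi^*\|-\Phi^{-1}(1-\alpha)\big).$$
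*The one-sided $t$-test of $\mathbb E[\kappa^*Y]\le0$ satisfies the size condition and attains this bound.*

For $m=k$, CML is causal and $R^*=1$. Weakening monotonicity therefore multiplies the sample size needed for given local power by exactly $1/R^*$. With $k$ independent instruments and $m=1$, the supremum of this factor is $(k+1)^2/(4k)$.

## 5. Estimation

In this section $k$ is fixed. We first estimate $\theta_\Sigma=\mathbb E[\kappa^\Sigma Y]/\mathbb E[\kappa^\Sigma D]$.

Under heterogeneous effects, the usual IV moment is not orthogonal to errors in the instrument. Sithole (2024) and Yu (2026) give a corrected moment for the CML estimand, and we add $k$ copies of it. Let $W_0=(Z,X)$ and $c_0=-k$. For $j\ge1$, let $W_j=(Z_{-j},X)$ and $c_j=1$. With $p_j=\mathbb E[D\mid W_j]$ and $\ell_j=\mathbb E[Y\mid W_j]$, define
$$\psi(\theta)=\sum_{j=0}^kc_j\big(Y-\ell_j-\theta(D-p_j)\big)(D-p_j).$$

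**Step 1:** Split the sample into a fixed number of folds of equal size. For each fold, estimate all $p_j$ and $\ell_j$ on the other folds.

**Step 2:** Compute the out-of-fold residuals $\hat Y_{ij}=Y_i-\hat\ell_j(W_{ji})$ and $\hat D_{ij}=D_i-\hat p_j(W_{ji})$.

**Step 3:** Set $\hat\theta_\Sigma=\sum_{i,j}c_j\hat Y_{ij}\hat D_{ij}\big/\sum_{i,j}c_j\hat D_{ij}^2$.

This procedure needs no estimate of the design or of any direction of compliance.

**Proposition 8.** *Let $Y$ be bounded and $\mathbb E[\kappa^\Sigma D]>0$. For every $j$ and every fold, suppose that $\|\hat p_j-p_j\|=o_p(n^{-1/4})$, that $\|\hat\ell_j-\ell_j\|=o_p(1)$, and that their product is $o_p(n^{-1/2})$. Then*
$$\sqrt n(\hat\theta_\Sigma-\theta_\Sigma)\to_dN\!\left(0,\ \frac{\mathbb E[\psi(\theta_\Sigma)^2]}{(\mathbb E[\kappa^\Sigma D])^2}\right).$$
*Under (2.3), $\psi(\theta_\Sigma)=\varepsilon\kappa^\Sigma$.*

With homoskedastic errors in (2.3) and conditionally independent instruments, the asymptotic standard error is therefore at most $(k+1)/(2\sqrt k)$ times that of CML. This is an increase of about 6% for two instruments and 15% for three.

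The optimal instrument can also be learned, at least when the design is known.

**Proposition 9.** *Suppose $\mu_x$ is known and $\|\hat p-p\|_\infty\le\delta_n$ with probability tending to one, where $\delta_n\to0$. Let $\hat B(\cdot,x)$ be the $L^2(\mu_x)$ projection of $\hat p(\cdot,x)$ onto*
$$\{h:\ h(z)\le h(z')\text{ for all neighbors with }\hat p(z,x)>\hat p(z',x)+2\delta_n\}.$$
*Then $\hat\kappa=\hat p-\hat B$ is exactly causal with probability tending to one. If almost surely no two neighbors have the same value of $p(\cdot,X)$, then also $\|\hat\kappa-\kappa^*\|\to_p0$.*

## 6. Final Remarks

AE's instrument is orthogonal, maximally relevant and causal when there is one binary instrument. With several instruments, all three properties cannot always be kept. We have shown that one extra control restores the causal interpretation with the smallest possible loss of relevance. We have also found the worst-case loss for independent instruments and the amount of monotonicity that makes it negligible.

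The results have limits. The bounds are worst-case statements, and in a given application $R^*$ may be close to one. Under heterogeneous effects, different causal instruments target different averages. We have not found the exact limit of $\mathcal R_m(\mathsf U_k)$ when $m/\sqrt k$ tends to a positive constant. Theorems 5 and 6 concern populations, and estimation with growing $k$ remains open.

# Appendix

## A. Proofs of Main Results

When working at a fixed $x$, we omit it from the notation. For a generic pair of neighbors, we write $\nabla h=h(z)-h(z')$. We use three elementary facts.

**(F1)** If $\Pi$ is the projection onto a closed convex cone $\mathcal C$, then $\langle v-\Pi v,h\rangle\le0$ for all $h\in\mathcal C$, and $\langle v-\Pi v,\Pi v\rangle=0$. The map $v\mapsto v-\Pi v$ is 1-Lipschitz.

**(F2)** With independent coordinates, every $v$ has an orthogonal Hoeffding decomposition $v=\sum_Iv_I$ over $I\subseteq\{1,\dots,k\}$. Here $\mathbb E[v_I\mid Z_{-J}]$ equals $v_I$ if $I\cap J=\emptyset$, and $0$ otherwise.

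**(F3)** If $|J|\le m$, then $p-\mathbb E[p\mid Z_{-J}]$ is causal. Indeed, let $Z'$ be a conditionally independent copy of $Z$ given $Z_{-J}$. Then $Z$ and $Z'$ are equal or neighbors, so for $h\in\mathcal M$,
$$\langle p-\mathbb E[p\mid Z_{-J}],h\rangle=\tfrac12\mathbb E[(p(Z)-p(Z'))(h(Z)-h(Z'))]\ge0 .$$

**Lemma 10 (Kantorovich).** *Let $A$ be self-adjoint on a closed space of OR-IVs that contains $\xi^*$, with spectrum in $[\lambda_-,\lambda_+]\subset(0,\infty)$. Then $R(A\xi^*)\ge K(\lambda_-/\lambda_+)$.*

**Proof of Lemma 10:** The operator $(A-\lambda_-)(\lambda_+-A)$ is positive semidefinite. Hence
$$(\lambda_-+\lambda_+)\langle A\xi^*,\xi^*\rangle\ge\|A\xi^*\|^2+\lambda_-\lambda_+\|\xi^*\|^2\ge2\sqrt{\lambda_-\lambda_+}\,\|A\xi^*\|\|\xi^*\|.\qquad\blacksquare$$

**Proof of Theorem 1:** Only finitely many supports and cones can occur as $x$ varies. For each of them, the projection is continuous in $(p,\mu)$. So $B$ is measurable.

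(i) Fix $x$ and any function $\chi$ on the finite range of $B$. For small $|\epsilon|$, the map $b\mapsto b+\epsilon\chi(b)$ is increasing on that range, so $B+\epsilon\chi(B)\in-\mathcal M$. Optimality of $B$ gives $\langle p-B,\chi(B)\rangle=0$. Thus $B=\mathbb E[p\mid B]=\mathbb E[D\mid B]$.

(ii) By (F1), $\kappa^*$ satisfies (2.2) and $\langle\kappa^*,p\rangle=\|\kappa^*\|^2$. Any causal $\kappa$ has $\langle\kappa,p\rangle\ge0$ and $\langle\kappa,B\rangle\le0$, by (2.2). Therefore
$$0\le\mathbb E[\kappa D]=\langle\kappa,\kappa^*\rangle+\langle\kappa,B\rangle\le\|\kappa\|\|\kappa^*\|.$$
The last inequality is an equality at $\kappa=\kappa^*$. If $\kappa^*\neq0$, equality requires $\kappa$ to be proportional to $\kappa^*$.

(iii) We have $\kappa^*(\cdot,x)=0$ if and only if $p(\cdot,x)\in-\mathcal M_x$. This holds if and only if $\nabla p=0$ for all neighbors. $\blacksquare$

**Proof of Proposition 2:** The choice $g=f$ gives $s_m\le1$.

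*Lower bound.* Take a first stage with $R^*<1$. Since $B=\mathbb E[p\mid B]$, the correlation $\rho$ of $p$ and $B$ is positive and satisfies $R^*=1-\rho^2$. Let $\tilde p$ and $\tilde B$ be their standardized versions, and set $f=\tilde p+\tilde B$ and $g=\tilde p-\tilde B$. Because $\nabla p\,\nabla B\le0$, we have $|\nabla g|\ge|\nabla f|$. Hence $s_m\le(1-\rho)/(1+\rho)$, and
$$K(s_m)\le K\!\left(\frac{1-\rho}{1+\rho}\right)=1-\rho^2=R^*.$$

*Upper bound.* We may assume $s_m<1$. Take a feasible pair $(f,g)$ with $s=\operatorname{Var}g/\operatorname{Var}f<1$. After multiplying $g$ by $1+\epsilon$, which changes $s$ arbitrarily little, we have $|\nabla g|>|\nabla f|$ unless both vanish.

Set $p=f+g$ and $h=f-g$. Then $\nabla p$, $\nabla g$ and $-\nabla h$ have the same sign and vanish together, so $h\in-\mathcal M$. Also,
$$\operatorname{Cov}(p,h)=\operatorname{Var}f-\operatorname{Var}g>0,\qquad\operatorname{sd}(p)\operatorname{sd}(h)\le\operatorname{Var}f+\operatorname{Var}g.$$
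The linear regression of $p$ on $h$ has positive slope, so its fitted value lies in $-\mathcal M$. Since $B$ fits at least as well,
$$R^*\le1-\operatorname{Corr}(p,h)^2\le1-\left(\frac{1-s}{1+s}\right)^2=K(s).$$
Finally, an increasing affine map sends $p$ into $(0,1)$ without changing $R^*$. $\blacksquare$

**Proof of Theorem 3 and Remark 1:** Let $\mathcal Lv=\sum_j(v-\mathbb E[v\mid Z_{-j},X])$, so that $\kappa^\Sigma=\mathcal L\xi^*$. For binary instruments, write $\chi_j=2Z_j-1$.

(i) The instrument is causal by (F3). The operator $\mathcal L$ is a sum of $k$ orthogonal projections, and it maps OR-IVs to OR-IVs. By (4.1), its spectrum on that space lies in $[\lambda,k]$. Apply Lemma 10.

(ii) By (F2), $\mathcal Lv_I=|I|v_I$. Lemma 10 on the span of the components with $1\le|I|\le k'$ gives Remark 1, and $k'=k$ gives the lower bound in (ii).

For the upper bound under $\mathsf U_k$, take $f=\sum_j\chi_j$ and $g=\prod_j\chi_j$. Then $|\nabla f|=|\nabla g|=2$, $\operatorname{Var}f=k$ and $\operatorname{Var}g=1$. So $s_1\le1/k$, and Proposition 2 applies.

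(iii) The functions $\chi_1+\chi_2$, $\chi_1-\chi_2$ and $\chi_1\chi_2-r$ are eigenfunctions of $\mathcal L$, with eigenvalues $1-r$, $1+r$ and $2$. Thus $\lambda=1-|r|$, and (i) gives $\mathcal R_1\ge K((1-|r|)/2)$.

For the reverse inequality, take $g=\chi_1\chi_2$ and $f=\chi_1\pm\chi_2$, choosing the sign that makes $\operatorname{Var}f=2(1+|r|)$. Since $\operatorname{Var}g=1-r^2$, we get $s_1\le(1-|r|)/2$.

(iv) Take $f$ with unit variance that attains equality in (4.1). Summing over unordered pairs of neighbors,
$$\lambda(\mu)=\sum\frac{\mu(z)\mu(z')}{\mu(z)+\mu(z')}(\nabla f)^2\ge\frac12\sum\min\{\mu(z),\mu(z')\}(\nabla f)^2.$$
Assign each pair to an endpoint of smallest probability. Let $b(z)$ be the largest $|\nabla f|$ among the pairs assigned to $z$, or zero if there are none. Then $\|b\|^2\le2\lambda(\mu)$. The function $g=b\prod_j\chi_j$ has $|\nabla g|=b(z)+b(z')\ge|\nabla f|$. So $s_1\le2\lambda(\mu)$, and the result follows from $K(s)\le4s$. $\blacksquare$

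**Proof of Proposition 4:** Fix $x$. The support of $Z$ is a product set, so every $h\in\mathcal M$ is monotone in each coordinate, in the same direction as $p$.

Let $\sigma^2$ be the smallest eigenvalue of $\operatorname{Var}G$. Write $G=H+\sigma N$, where $N$ is a standard Gaussian vector and $H$ is an independent Gaussian vector. Define $Av=v-\mathbb E[\mathbb E[v\mid H]\mid Z]$, so that
$$\langle Av,h\rangle=\mathbb E[\operatorname{Cov}(v,h\mid H)].$$
Given $H$, the coordinates of $Z$ are independent. Functions of independent variables that are monotone in the same directions have nonnegative covariance (Esary, Proschan and Walkup, 1967). Hence $Ap$ is causal.

In an eigenbasis of $\operatorname{Var}G$, the pairs $(G_i,H_i)$ are independent across $i$, and each has squared correlation at most $1-1/c$. Expanding in Hermite polynomials gives $\operatorname{Var}\mathbb E[v\mid H]\le(1-1/c)\operatorname{Var}v$. So $A$ is self-adjoint with spectrum in $[1/c,1]$ on mean-zero functions, and Lemma 10 applies. $\blacksquare$

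**Proof of Theorem 5:** *Step 1: smoothing.* Let $(f,g)$ be feasible in Proposition 2, and put $b=|g-\mathbb Eg|$. Then $|f(z)-f(z')|\le b(z)+b(z')$ whenever $d(z,z')\le m$. For $0\le i\le m$, define
$$F_i(z)=\max\{f(z')-b(z'):\ d(z,z')\le i\},$$
where $z'$ ranges over the support. It follows that
$$f-b=F_0\le F_1\le\dots\le F_m\le f+b.$$
Hence $\tilde f=\frac1{2m}\sum_{i=1}^m(F_{i-1}+F_i)$ satisfies $|\tilde f-f|\le b$.

If $d(z,z')=1$, then $F_{i-1}(z')\le F_i(z)$ by the triangle inequality. We use this twice:
$$\sum_{i=1}^m\big(F_{i-1}(z')-F_{i-1}(z)\big)\le F_m(z)-F_0(z)\le2b(z),$$
$$\sum_{i=1}^m\big(F_i(z')-F_i(z)\big)\le F_m(z')-F_0(z')\le2b(z').$$
Adding these, and then exchanging $z$ and $z'$, gives
$$|\tilde f(z)-\tilde f(z')|\le\frac{b(z)+b(z')}{m}\quad\text{whenever }d(z,z')=1.\tag{A.1}$$

*Step 2: the general bound.* Fix $j$ and $z_{-j}$. By (A.1), the intervals $[\tilde f(z)-b(z)/m,\ \tilde f(z)+b(z)/m]$ intersect pairwise as $z_j$ varies. They therefore have a common point. Comparing $\tilde f$ with that point gives
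$$\operatorname{Var}(\tilde f\mid Z_{-j})\le\mathbb E[b^2\mid Z_{-j}]/m^2.$$
By (4.1), $\lambda\operatorname{Var}\tilde f\le k\|b\|^2/m^2$. Since $\|b\|=\operatorname{sd}(g)$,
$$\operatorname{sd}(f)\le\operatorname{sd}(\tilde f)+\|f-\tilde f\|\le\left(\frac{\sqrt{k/\lambda}}m+1\right)\operatorname{sd}(g).$$

*Step 3: a matching example.* Under $\mathsf U_k$, let $S=\sum_jZ_j$ and $N=\lfloor S/m\rfloor$. Take $f=2N$ and $g=(-1)^N$. Between neighbors, $N$ changes by at most one, so $|\nabla g|=|\nabla f|$.

The variable $N-S/m$ lies in an interval of length one, and $\operatorname{sd}(S)=\sqrt k/2$. Hence $\operatorname{sd}(f)\ge\sqrt k/m-1$, while $\operatorname{sd}(g)\le1$. This gives $s_m^{-1/2}\ge\sqrt k/m-1$ for $m<\sqrt k$, and the inequality is trivial otherwise. Together with Step 2 and Proposition 2, it proves the two-sided bound, part (i), and sufficiency in (ii).

*Step 4: necessity in (ii).* Let $a=\lceil k/2\rceil$, $u=\mathbf 1\{S\ge a\}$ and $v=\mathbf 1\{S\ge a+m\}$. These indicators cannot both change between two neighbors. Thus $f=u+v$ and $g=u-v$ are feasible. Since $\operatorname{Var}f\le1$,
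$$s_m\le1-\frac{4\operatorname{Cov}(u,v)}{\operatorname{Var}f}\le1-4\,\mathbb P(S<a)\,\mathbb P(S\ge a+m).$$
Along any subsequence on which $m/\sqrt k$ is bounded, the central limit theorem keeps the right side bounded away from one. $\blacksquare$

**Proof of Theorem 6:** *Lower bound.* Let $Av$ be the average of $v-\mathbb E[v\mid Z_{-J}]$ over all $J$ of size $m$. This is a linear rule by (F3). By (F2), its eigenvalue on a component with $I\neq\emptyset$ is the probability that a random $J$ meets $I$. That probability lies in $[m/k,1]$, so Lemma 10 applies.

*Upper bound.* We may assume $8m<k$. Let $A$ be a linear rule, and write $\mathcal M(v)$ for the cone defined by a function $v$ in place of $p$.

For nonconstant $v$ and small $\epsilon>0$, the first stage $1/2+\epsilon v$ has cone $\mathcal M(v)$, which contains $v$. Letting $\epsilon\downarrow0$ in (2.2) gives $\langle A1,v\rangle\ge0$ for all such $v$, so $A1=0$. Consequently
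$$\langle Av,h\rangle\ge0\quad\text{for all }v\text{ and all }h\in\mathcal M(v).$$
Taking $h=\pm1$ shows that also $A^\top1=0$.

Let $e_z$ be the indicator of $z$. For $z'\ne z$, we have $-e_{z'}\in\mathcal M(e_z-\epsilon e_{z'})$. If $d(z,z')>m$, we also have $e_{z'}\in\mathcal M(e_z+\epsilon e_{z'})$. Letting $\epsilon\downarrow0$ shows that the off-diagonal entries of $A$ are nonpositive, and that they vanish unless $z$ and $z'$ are neighbors.

The symmetric part $A_s=(A+A^\top)/2$ is therefore a weighted graph Laplacian. That is, there are weights $a_{zz'}\ge0$ on unordered pairs of neighbors such that
$$\langle A_sv,v\rangle=2^{-k}\sum a_{zz'}(\nabla v)^2,\qquad\operatorname{tr}A_s=2\sum a_{zz'}.$$
Let $\lambda_-$ and $\lambda_+$ be its extreme eigenvalues on mean-zero functions. With $\chi_j=2Z_j-1$, we have $\sum_j(\nabla\chi_j)^2\le4m$, and so
$$k\lambda_-\le\sum_j\langle A_s\chi_j,\chi_j\rangle\le2m\,2^{-k}\operatorname{tr}A_s\le2m\lambda_+.\tag{A.2}$$

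If $\lambda_-=0$, a first stage built from the corresponding eigenfunction has $R(Ap)=0$. Otherwise, take orthonormal eigenfunctions $u$ and $v$ for $\lambda_-$ and $\lambda_+$. Put $\rho=\sqrt{\lambda_-/\lambda_+}$, $w_\pm=u\pm\rho v$ and $\zeta=\langle Av,u\rangle=-\langle Au,v\rangle$. Then $\langle Aw_\pm,w_\pm\rangle=2\lambda_-$ and $\|w_\pm\|\ge1$. Projecting $Aw_\pm$ on $u$ and $v$ gives
$$\|Aw_\pm\|^2\ge(\lambda_-\pm\rho\zeta)^2+(\pm\rho\lambda_+-\zeta)^2.$$
The average of the right side over the two signs is at least $\rho^2\lambda_+^2=\lambda_-\lambda_+$. For one of the signs, the first stage $p=1/2+\epsilon w_\pm$ therefore has $R(Ap)\le4\lambda_-/\lambda_+$. By (A.2), this is at most $8m/k$. $\blacksquare$

**Proof of Theorem 7:** We construct a population in which nobody benefits and which differs from $Q_\theta$, to first order, only along $\kappa^*$.

*Step 1: types.* Fix $x$, and let $\bar t$ be the average of all admissible types. Neighbors that are tied in $p$ are tied in every admissible type. So for small $\epsilon>0$, the function $p'=(p-\epsilon\bar t)/(1-\epsilon)$ lies in $\mathcal M$ and takes values in $[0,1]$.

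Now $p'=\int_0^1\mathbf 1\{p'>u\}\,du$ is a mixture of admissible types. Hence $p=\sum_tq_t\,t$ for probabilities $q_t$ that are positive for every $t\in\mathcal T$. Draw the type $T=D(\cdot)$ from $q$, independently of $Z$. Then Assumption 2 holds and the first stage is $p$.

*Step 2: outcomes.* Since $-B\in\mathcal M$, we can write
$$B=b_0+\sum_tq_t\tau_t\,t,\qquad\tau_t\le0.$$
The function $v=-(1-p)\kappa^*$ takes equal values at neighbors tied in $p$. Hence $v+Cp\in\mathcal M$ for large $C$, and $v$ lies in the span of $\mathcal T$. This span equals that of $\{1-t:t\in\mathcal T\}$, because $\mathcal T$ contains both constant types. So there are numbers $a_t$ with
$$\sum_tq_ta_t(1-t)=-(1-p)\kappa^*.\tag{A.3}$$
The coefficient of the always-taker does not enter (A.3). Choose it so that $\sum_tq_ta_t=b_0$. Then
$$\sum_tq_t(a_t+\tau_t)\,t=(b_0-v)+(B-b_0)=p(1-\kappa^*).\tag{A.4}$$
By (A.3) and (A.4), the variable $V=a_T+D\tau_T$ satisfies $\mathbb E[V\mid D,Z,X]=D-\kappa^*$. All these choices can be made measurably in $x$, by taking the largest valid $\epsilon$ in $\{2^{-i}:i\ge1\}$ and minimum-norm solutions.

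Fix $M$. Let $\mathcal X_M$ be the set of $x$ at which $\max_t(|a_t|+|\tau_t|)\le M$, and reset $a_t=\tau_t=0$ outside this set. Then $|V|\le M$ and
$$\bar V:=\mathbb E[V\mid D,Z,X]=(D-\kappa^*)\mathbf 1\{X\in\mathcal X_M\}.$$
Let $\theta=\gamma/\sqrt n$, let $\varepsilon$ be an independent standard normal variable, and define
$$Y(0)=\theta a_T+\varepsilon,\qquad Y(1)=Y(0)+\theta\tau_T.$$
This population has $Y=\theta V+\varepsilon$, and it belongs to $\mathcal H_0$ for large $n$.

*Step 3: the power bound.* Given $(D,Z,X)$, the $\chi^2$ divergence of the law of $Y$ from $N(\theta\bar V,1)$ is
$$\mathbb E[e^{\theta^2UU'}\mid D,Z,X]-1,$$
where $U$ and $U'$ are conditionally independent copies of $V-\bar V$. These variables are bounded and conditionally centered, so the divergence is $O(n^{-2})$ uniformly. The two laws of the full sample are therefore $o(1)$ apart in total variation.

It follows that $\varphi_n$ has asymptotic level $\alpha$ when $Y\mid D,Z,X\sim N(\theta\bar V,1)$. Under this law, the log-likelihood ratio of $Q_\theta$ converges in distribution to $N(-\gamma^2I/2,\gamma^2I)$, where
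$$I=\mathbb E[(D-\bar V)^2]\le\|\kappa^*\|^2+\mathbb P(X\notin\mathcal X_M).$$
The Neyman–Pearson lemma and Le Cam's third lemma bound the limiting power by $\Phi(\gamma\sqrt I-\Phi^{-1}(1-\alpha))$. Let $M\to\infty$ and use $\|\kappa^*\|=\sqrt{R^*}\|\xi^*\|$.

*Step 4: attainment.* Under $\mathcal H_0$, equation (2.1) gives $\mathbb E[\kappa^*Y]\le0$. By Theorem 1(i), $|\kappa^*|\le1$. So $\kappa^*Y$ has fourth moment at most $4$ and variance at least $\|\kappa^*\|^2/2$. The Berry–Esseen and Chebyshev inequalities then give uniform asymptotic size.

Under $Q_\theta$, the mean of $\kappa^*Y$ is $\theta\|\kappa^*\|^2$ and its variance tends to $\|\kappa^*\|^2$. The $t$-statistic therefore converges to $N(\gamma\|\kappa^*\|,1)$. $\blacksquare$

## B. Asymptotic Theory

**Proof of Proposition 8:** For $j\ge1$, iterated expectations give
$$\mathbb E[(Y-\ell_j)(D-p_j)]-\mathbb E[(Y-\ell_0)(D-p_0)]=\mathbb E[Y(p_0-p_j)].$$
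The same identity holds with $(D,p_j,p_0)$ in place of $(Y,\ell_j,\ell_0)$. Hence $\mathbb E[\psi(\theta)]=\mathbb E[\kappa^\Sigma(Y-\theta D)]$.

The rest is the cross-fitting argument of Chernozhukov et al. (2018). The error in $(Y-\hat\ell_j)(D-\hat p_j)$ is
$$-(Y-\ell_j)(\hat p_j-p_j)-(\hat\ell_j-\ell_j)(D-p_j)+(\hat\ell_j-\ell_j)(\hat p_j-p_j).$$
Given the training folds, the first two terms have mean zero and variance $o_p(1)$. The third has $L^1$ norm $o_p(n^{-1/2})$. Their sample averages are thus $o_p(n^{-1/2})$. The same reasoning applies to $(D-\hat p_j)^2$. Therefore
$$\sqrt n(\hat\theta_\Sigma-\theta_\Sigma)=\frac{n^{-1/2}\sum_i\psi_i(\theta_\Sigma)}{\mathbb E[\kappa^\Sigma D]}+o_p(1),$$
and the central limit theorem applies.

Under (2.3), $\theta_\Sigma=\theta_0$ and $Y-\ell_j-\theta_0(D-p_j)=\varepsilon$ for every $j$. The last claim follows from $\sum_jc_j(D-p_j)=\kappa^\Sigma$. $\blacksquare$

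**Proof of Proposition 9:** Work on the event $\|\hat p-p\|_\infty\le\delta_n$. Every imposed constraint concerns a pair with $p(z,x)>p(z',x)$, so the estimated cone contains $-\mathcal M_x$. By (F1), $\hat\kappa$ satisfies (2.2).

If all gaps $|\nabla p|$ at $x$ exceed $4\delta_n$, the two cones coincide. Then (F1) bounds the $L^2(\mu_x)$ norm of $\hat\kappa-\kappa^*$ by $\delta_n$. At any other $x$, this norm is at most $2+\delta_n$. In the absence of ties, the probability of those other values of $x$ tends to zero. $\blacksquare$
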